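\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{On dating bubbles when the memory of the shocks is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study considers the estimation of the emergence, collapse, and recovery dates of an unknown number of bubbles. The shocks are heteroskedastic and may have short memory, long memory, or anti-persistence. We construct estimators that use no model for the dependence, prove that they attain the optimal rate at every date and for every Hurst index, and derive limiting distributions. Least squares does not have this robustness. When the collapse is faster than the boom, its estimator of the recovery date is inconsistent as soon as the long-run variance of the shocks exceeds twice their variance, for example under AR(1) shocks with a coefficient above $1/3$. This contradicts a result in the literature.
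\end{abstract}

\section{Introduction}

An asset price bubble is commonly modeled as a sequence of changes in an autoregressive root: a unit root regime is interrupted by an explosive one, which gives way to a collapse and then to a new unit root regime. Phillips et al.\ (2011, 2015) and Phillips and Shi (2018) dated these changes by recursive unit root tests and proved consistency of the estimated break fractions. Lui et al.\ (2024) adapted this approach to strongly dependent shocks, and Sarkar and Wells (2026) adapted it to persistent volatility.

Sharper results are available for least squares. Chong (2001) and Pang et al.\ (2018) studied a single change in the root. Harvey et al.\ (2017) estimated the dates of a bubble jointly, and Pang et al.\ (2021) estimated them one at a time. Kurozumi and Skrobotov (2023a) (KS hereinafter) added the return to the normal market. They showed that the recovery date is found exactly if the boom is faster than the collapse, and that in the opposite case the error is of the order of the half-life of the collapse. Later work treats time-varying volatility (Kurozumi and Skrobotov, 2023b), confidence sets under martingale difference shocks (Kurozumi and Skrobotov, 2025), and instantaneous crashes (Kejriwal et al., 2025). Harvey et al.\ (2020) proposed a two-step procedure for several bubbles.

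These methods are applied to series whose changes are far from uncorrelated, such as house prices (Case and Shiller, 1989). It therefore matters how accurately a bubble can be dated when the dependence in the shocks is unknown. Corollary 1 of KS states that least squares keeps its rates under short-memory linear shocks. We are not aware of optimal rates for bubble dates under long memory or anti-persistence.

We answer the question for stationary shocks whose partial sums converge to a fractional Brownian motion with any Hurst index $H\in(0,1)$, allowing also for nonstationary volatility. Our contribution has three parts.

First, we give a single procedure that finds the number of bubbles and estimates each date with an error of order
\[
(\mbox{change in the root}\times\mbox{level of the series at the break})^{-1/(1-H)}.
\]
The procedure does not estimate $H$ or fit a model to the shocks. No relation among the explosive and collapsing speeds is required, so the knife edge case left open by KS is included. A lower bound shows that this order cannot be improved, even if all the other parameters are known.

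Second, we derive limiting distributions. Under short memory and continuous volatility, the estimator of the recovery date of a fully deflated bubble has a pivotal limit. This limit is the law of the maximum likelihood estimator in the corresponding diffusion model with known coefficients.

Third, we show that a new procedure is needed. When the collapse is faster than the boom, least squares estimates the recovery fraction consistently if the long-run variance of the shocks is less than twice their variance. If it is more than twice the variance, or if the shocks have long memory, the estimator converges to the earliest permissible date. Thus Corollary 1 of KS is false as stated. Adding lagged differences to their regression does not change this conclusion.

Our criterion replaces a short-run variance by a low-frequency one, an idea that goes back to Phillips (1987). Phillips and Magdalinos (2007) studied the related bias of mildly integrated autoregressions, and Magdalinos (2012) studied mildly explosive ones under long memory. A limit of the type in Theorem \ref{th:dist}(i) was found for mean shifts by Horv\'ath and Kokoszka (1997). What makes our estimator adapt to $H$ is that the variance is measured on the time scale of the collapse itself.

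Section 2 introduces the model. Section 3 presents the estimators and their properties, Section 4 examines least squares, and Section 5 concludes. The proofs are in the appendix.

\section{Model and Assumptions}

Let $0=k_{r,0}<k_{e,1}<k_{c,1}<k_{r,1}<\cdots<k_{r,m}<k_{e,m+1}=T$. We observe $y_0,\ldots,y_T$, where
\begin{equation}
y_t=\phi_ty_{t-1}+\varepsilon_t,\qquad
\phi_t=\left\{\begin{array}{lcl}
1+\rho_i&:&k_{e,i}<t\le k_{c,i},\\
1-\delta_i&:&k_{c,i}<t\le k_{r,i},\\
1&:&\mbox{otherwise},
\end{array}\right.
\qquad \varepsilon_t=\mu_t+\sigma_te_t,
\label{model}
\end{equation}
for $i=1,\ldots,m$. The $i$th bubble emerges at $k_{e,i}$ and collapses at $k_{c,i}$, and the market recovers at $k_{r,i}$. The number $m\ge0$, the dates, and the speeds $\rho_i,\delta_i>0$ are unknown. The model of KS has $m=1$, $\rho_1=c_a/T^a$, and $\delta_1=c_b/T^b$ with $a,b\in(0,1)$.

Let $B$ be a standard two-sided fractional Brownian motion with index $H$, and let $\|\cdot\|_q$ denote the $L^q$ norm.

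\begin{assumption}\label{a:dates}
The number $m$ is fixed, and each date $k$ has a limiting fraction $\tau=\lim k/T$. Every regime contains at least $4h$ observations, where $h\coloneqq\lfloor\epsilon_0T\rfloor$ for a known trimming constant $\epsilon_0>0$. Moreover, $\rho_i,\delta_i\to0$ and $T\rho_i,T\delta_i\to\infty$.
\end{assumption}

\begin{assumption}\label{a:shock}
$\{e_t\}_{t\in\mathbb Z}$ is strictly stationary. For some $H\in(0,1)$, $\omega>0$, and $q>\max(2,1/H)$, we have $\|\sum_{t=1}^ne_t\|_q=O(n^H)$, and the finite-dimensional distributions of $n^{-H}\sum_{t=1}^{\lfloor ns\rfloor}e_t$ converge to those of $\omega B(s)$.
\end{assumption}

\begin{assumption}\label{a:vol}
$\sigma_t=\sigma(t/T)$, where $\sigma(\cdot)$ is nonrandom, left-continuous, of bounded variation, and bounded below by $\underline\sigma>0$. If $\sigma(\cdot)$ jumps at a break fraction $\tau$, the corresponding date is $\lfloor\tau T\rfloor$. The drift is nonrandom with $\max_t|\mu_t|=o(T^{H-1})$, and $y_0=o_p(T^H)$.
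\end{assumption}

Assumption \ref{a:shock} holds for every linear process whose i.i.d.\ centered innovations have $q$ moments and whose partial sums have variance asymptotic to $\omega^2n^{2H}$. This follows from the Marcinkiewicz--Zygmund inequality and Davydov (1970), and it covers stationary invertible ARMA and ARFIMA shocks. The assumption also holds with $H=1/2$ for stationary ergodic martingale differences with $q$ moments, such as GARCH shocks. When $H=1/2$, $\omega^2$ is the long-run variance. Assumption \ref{a:vol} lets the volatility shift at the bubble dates themselves.

We write $X_T\asymp_px_T$ if $X_T/x_T$ and $x_T/X_T$ are both $O_p(1)$, and we abbreviate ``with probability approaching one'' as w.p.a.1.

\section{Estimation of the Break Dates}

Every date is estimated from the criterion
\begin{equation}
Q(k;\theta,\kappa)\coloneqq\sum_{t=1}^k\left(y_t^2-\theta y_{t-1}^2-\kappa\right).
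\label{Q}
\end{equation}
Suppose that the root changes from $\phi$ to $\phi'$, and take $\theta=\phi\phi'$ and $\kappa=0$. Without shocks, the summand equals $\phi(\phi-\phi')y_{t-1}^2$ before the break and $\phi'(\phi'-\phi)y_{t-1}^2$ after it. Hence $Q$ turns at the break.

The constant $\kappa$ matters when $y_t$ is no larger than its own noise, which happens once a bubble has fully deflated. If $v$ is the variance of $y_t$ in that phase, the summand with $\theta=1-\delta$ has mean close to $\delta v-\kappa$. We need this mean to be negative, and we need $\kappa=O(\delta v)$ so that the summand becomes positive soon after the recovery. We therefore use an estimate of $\kappa=2\delta v$.

Let $\zeta_T$ be a threshold. The procedure has four steps, and Steps 2--4 are applied to each bubble.

\medskip\noindent
{\bf Step 1 (number of bubbles).} For $1\le j\le T/h$, flag the block $[(j-1)h,jh]$ if
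\[
|y_{jh}|>\zeta_T\max\{|y_t|:(j-1)h\le t\le(j-1/2)h\}.
\]
Let $\hat m$ be the number of maximal runs of at least two consecutive flagged blocks. Write $[\bar k_e,\bar k_c]$ for the interval covered by a given run.

\medskip\noindent
{\bf Step 2 (speeds).} Let $t^*$ maximize $|y_t|$ over $|t-\bar k_c|\le h$. For $l=1,2$, let $t_l$ be the first date after $t^*$, and $t_{-l}$ the last date before $t^*$, at which $|y_t|\le2^{-l}|y_{t^*}|$. Put
\[
\hat\phi_a=1+\hat\rho\coloneqq\left|\frac{y_{t_{-1}}}{y_{t_{-2}}}\right|^{1/(t_{-1}-t_{-2})},\qquad
\hat\phi_b=1-\hat\delta\coloneqq\left|\frac{y_{t_2}}{y_{t_1}}\right|^{1/(t_2-t_1)}.
\]

\noindent
{\bf Step 3 (emergence and collapse).} Put
\[
\hat k_e\coloneqq\argmin_{|k-\bar k_e|\le h}Q(k;\hat\phi_a,0),\qquad
\hat k_c\coloneqq\argmax_{t_{-1}\le k\le t_1}Q(k;\hat\phi_a\hat\phi_b,0).
\]

\noindent
{\bf Step 4 (recovery).} Remove the decaying part of the bubble by $\hat z_t\coloneqq y_t-\hat\phi_b^{\,t-t_1}y_{t_1}$. Let $\bar v$ be $\log(T\hat\delta)$ times the average of $\hat z_t^2$ over $(\bar k_c+2h,\bar k_c+3h]$. Let $\bar k_r$ minimize $Q(k;\hat\phi_b,2\hat\delta\bar v)$, where $k$ runs from $\bar k_c+h$ up to $h$ periods before the next run, or up to $T$ for the last run. Put $\hat n\coloneqq\lceil(T/\hat\delta)^{1/2}\rceil$, let $\hat v$ be the average of $\hat z_t^2$ over $(\bar k_r-2\hat n,\bar k_r-\hat n]$, and define
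\[
\hat k_r\coloneqq\argmin_{|k-\bar k_r|\le\hat n}Q(k;\hat\phi_b,2\hat\delta\hat v).
\]

Ties are broken arbitrarily, and the proof below shows that all steps are well defined w.p.a.1. The first pass in Step 4 locates the window on which the local variance is measured. The procedure takes $O(T)$ operations.

To state the rates, let $A_i\coloneqq(1+\rho_i)^{k_{c,i}-k_{e,i}}(1-\delta_i)^{k_{r,i}-k_{c,i}}$ be the net growth over the $i$th episode. Define the level of the series at each date by $Y_{e,1}\coloneqq T^H$ and
\[
Y_{c,i}\coloneqq(1+\rho_i)^{k_{c,i}-k_{e,i}}Y_{e,i},\quad
Y_{r,i}\coloneqq\max\{A_iY_{e,i},\delta_i^{-H}\},\quad
Y_{e,i+1}\coloneqq\max\{A_iY_{e,i},T^H\}.
\]
For any one of the $3m$ dates $k$, let $\hat k$ be its estimator and $Y$ its level. Let $\lambda$ be the absolute change in the root at $k$, that is, $\rho_i$, $\rho_i+\delta_i$, or $\delta_i$. Put
\begin{equation}
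R\coloneqq(\lambda Y)^{-1/(1-H)}.
\label{R}
\end{equation}
For large $T$ we have $\lambda^HY\ge1$, and hence $R\le1/\lambda=o(T)$. Every emergence date and every collapse date satisfies the stronger condition
\begin{equation}
\lambda^HY\to\infty,
\label{high}
\end{equation}
which is equivalent to $\lambda R\to0$. A recovery date may or may not satisfy it.

\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{a:dates}--\ref{a:vol} hold, that $\zeta_T\to\infty$, and that $\log\zeta_T=o(T\rho_i)$ for each $i$. Then $P(\hat m=m)\to1$, and for each of the $3m$ dates,
\[
\hat k-k=O_p(R).
\]
In particular, $P(\hat k=k)\to1$ whenever $R\to0$.
\end{theorem}

The rate has a simple explanation. A break changes the slope of the path by about $\lambda Y$. After $n$ periods the path has moved by $n\lambda Y$, while the shocks have moved it by about $n^H$. The two are equal at $n=R$. The next theorem shows that shorter distances cannot be resolved.

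\begin{theorem}\label{th:lower}
Suppose that Assumption \ref{a:dates} holds, $y_0=0$, and $\varepsilon_t=B(t)-B(t-1)$. Consider a date $k$ with $\liminf R>0$, fix $M>0$, and let $L\coloneqq\lceil2MR\rceil$. Let $P_0$ be the law of the data, and let $P_1$ be the law when $k$ is moved to $k+L$ and nothing else is changed. Then every estimator $\check k$ satisfies
\[
\liminf_{T\to\infty}\left\{P_0\left(|\check k-k|\ge MR\right)+P_1\left(|\check k-k-L|\ge MR\right)\right\}>0.
\]
\end{theorem}

Since $\lambda L=O(1)$, the order of $R$ is the same under both laws. The estimator in Theorem \ref{th:lower} may use $H$, the speeds, and all the other dates. Thus, in terms of rates, nothing is lost by not knowing the number of bubbles, their speeds, or the memory of the shocks.

\begin{remark}
Consider the parametrization of KS with dates $\lfloor\tau T\rfloor$. The choice $\zeta_T=\log T$ is then admissible, and the collapse date is found exactly. For the emergence date, $R\asymp T^{(a-H)/(1-H)}$, so the boundary $a=1/2$ for exact dating in Pang et al.\ (2018) becomes $a=H$. The recovery date is found exactly if $a<b$, while $R\asymp T^b$ for every $H$ if $a>b$.

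In the knife edge case, $a=b$ and $c_a(\tau_c-\tau_e)=c_b(\tau_r-\tau_c)$. A second order expansion gives $\log A_1=-cT^{1-2a}(1+o(1))+o(1)$ for some $c>0$. Hence the recovery date has $R\asymp T^a$ for $a<1/2$ and $R\asymp T^{(a-H)/(1-H)}$ for $a\ge1/2$.
\end{remark}

We turn to the limiting distributions. Let
\[
X_0(s)\coloneqq\int_0^\infty\exp(-u)\{B(s)-B(s-u)\}\,du,\qquad v_H\coloneqq E[X_0(s)^2]=\Gamma(2H+1)/2.
\]
This is the stationary ergodic solution of $dX_0=-X_0\,ds+dB$ (Cheridito et al., 2003).

\begin{theorem}\label{th:dist}
Suppose that the conditions of Theorem \ref{th:rate} hold, and consider a date $k$ with fraction $\tau$.\\
(i) If \eqref{high} holds, $R\to\infty$, and $\sigma(\cdot)$ is continuous at $\tau$, then
\[
\left(\frac{\lambda|y_k|}{\omega\sigma(\tau)}\right)^{1/(1-H)}(\hat k-k)\Rightarrow\argmin_{s\in\mathbb R}\left\{B(s)+\frac{|s|}2\right\}.
\]
(ii) If $k=k_{r,i}$ and the bubble deflates fully, in the sense that $\delta_i^HA_iY_{e,i}\to0$, then
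\[
\hat\delta(\hat k-k)\Rightarrow\argmin_{s\in\mathbb R}J(s),\qquad
J(s)\coloneqq X(s)^2-X(0)^2+\int_0^s\{X(u)^2-2v_H\}\,du,
\]
where $X(s)=X_0(s)$ for $s\le0$ and $X(s)=X_0(0)+\{\sigma(\tau+)/\sigma(\tau)\}B(s)$ for $s>0$.\\
Both minimizers are almost surely unique.
\end{theorem}

\begin{remark}
Let $H=1/2$ and let $\sigma(\cdot)$ be continuous at $\tau$. It\^o's formula gives $J(s)=2\int_0^sX\,dX+\int_0^sX^2du$. By Girsanov's theorem, this is $-2$ times the log likelihood ratio for the time at which an Ornstein--Uhlenbeck process turns into a Brownian motion. The limit in (ii) then contains no unknown parameter. Its quantiles and $\hat\delta$ are all that is needed for a confidence interval for the recovery date of a fully deflated bubble, whatever the short-run dependence.
\end{remark}

\section{Least Squares in the Serially Correlated Case}

Let $m=1$ and fix $\tau_c<\underline\tau<\tau_r<\bar\tau<1$. Like KS, we treat $k_c$ as known and fit one break to the remaining sample. We allow $p\ge0$ lagged differences:
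\[
SSR_p(k)\coloneqq\min_{\beta,\psi}\sum_{t=k_c+1}^T\Big(y_t-\beta_0y_{t-1}1\{t\le k\}-\psi y_{t-1}1\{t>k\}-\sum_{j=1}^p\beta_j\Delta y_{t-j}\Big)^2.
\]
Let $\check k_p$ minimize $SSR_p(k)$ over $\underline\tau\le k/T\le\bar\tau$. The estimator of KS is $\check k_0$.

\begin{theorem}\label{th:ls}
Suppose that Assumptions \ref{a:dates}--\ref{a:vol} hold with $m=1$, $\sigma(\cdot)\equiv1$, $\rho_1=c_a/T^a$, $\delta_1=c_b/T^b$, and $0<b<a<1$. Let $\{e_t\}$ be ergodic with variance $\gamma$. Then, for every fixed $p\ge0$,\\
(i) when $H=1/2$ and $\omega^2<2\gamma$, $\check k_p/T\CP\tau_r$;\\
(ii) when $H=1/2$ and $\omega^2>2\gamma$, or when $H>1/2$, $\check k_p/T\CP\underline\tau$.
\end{theorem}

To see the reason, write $\delta=\delta_1$ and $\phi_b=1-\delta$. The observations just after the peak are so large that they fix the fitted root at $\phi_b$ and the lag coefficients at zero. After that, the fit cannot adjust to the serial correlation. Since
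\begin{equation}
(y_t-\phi_by_{t-1})^2-(\Delta y_t)^2=\delta\left\{y_t^2-\phi_by_{t-1}^2-(\Delta y_t)^2\right\},
\label{identity}
\end{equation}
least squares behaves like \eqref{Q} with $\kappa=\gamma$. The requirement $\kappa>\delta v$ becomes $\gamma>\omega^2/2$ under short memory, and it always fails under long memory. When it fails, the unit root model fits the deflated phase better than the true model does.

\begin{remark}
For AR(1) shocks with coefficient $\varrho$, we have $\omega^2/\gamma=(1+\varrho)/(1-\varrho)$, so case (ii) occurs for $\varrho>1/3$. Gaussian shocks of this kind satisfy the assumptions of Corollary 1 of KS, which asserts that $\check k_0-k_r=O_p(T^b)$. The threshold is implicit in their own calculation: the constant $\psi^*$ that their Appendix C obtains on the negative half-line simplifies to $2\gamma/\omega^2-1$, which need not be positive.
\end{remark}

\section{Concluding Remarks}

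We have shown that any fixed number of bubbles can be counted and dated at the optimal rate without a model for the dependence in the shocks. One formula gives the rate for all three kinds of date and for every Hurst index. In contrast, moderate positive autocorrelation is enough to make the least squares estimator of the recovery date inconsistent.

Our results are asymptotic, and we have not studied finite sample performance. They require roots that tend to one and regimes whose lengths are proportional to $T$. Confidence sets that are valid uniformly in $H$ and in the degree of deflation remain to be developed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Case, K.E. and Shiller, R.J. (1989). The efficiency of the market for single-family homes. \emph{American Economic Review} 79, 125--137.

Cheridito, P., Kawaguchi, H., and Maejima, M. (2003). Fractional Ornstein--Uhlenbeck processes. \emph{Electronic Journal of Probability} 8, no.\ 3.

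Chong, T.T.L. (2001). Structural change in AR(1) models. \emph{Econometric Theory} 17, 87--155.

Davydov, Yu.A. (1970). The invariance principle for stationary processes. \emph{Theory of Probability and Its Applications} 15, 487--498.

Harvey, D.I., Leybourne, S.J., and Sollis, R. (2017). Improving the accuracy of asset price bubble start and end date estimators. \emph{Journal of Empirical Finance} 40, 121--138.

Harvey, D.I., Leybourne, S.J., and Whitehouse, E.J. (2020). Date-stamping multiple bubble regimes. \emph{Journal of Empirical Finance} 58, 226--246.

Horv\'ath, L. and Kokoszka, P. (1997). The effect of long-range dependence on change-point estimators. \emph{Journal of Statistical Planning and Inference} 64, 57--81.

Kejriwal, M., Nguyen, L., and Perron, P. (2025). An improved procedure for retrospectively dating the emergence and collapse of bubbles. \emph{Journal of Time Series Analysis}.

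Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Kurozumi, E. and Skrobotov, A. (2023a). On the asymptotic behavior of bubble date estimators. \emph{Journal of Time Series Analysis} 44, 359--373. We refer to the September 2022 revision of arXiv:2110.04500.

Kurozumi, E. and Skrobotov, A. (2023b). Improving the accuracy of bubble date estimators under time-varying volatility. arXiv:2306.02977.

Kurozumi, E. and Skrobotov, A. (2025). Confidence sets for the emergence, collapse, and recovery dates of a bubble. arXiv:2511.16172.

Lui, Y.L., Phillips, P.C.B., and Yu, J. (2024). Robust testing for explosive behavior with strongly dependent errors. \emph{Journal of Econometrics} 238, 105626.

Magdalinos, T. (2012). Mildly explosive autoregression under weak and strong dependence. \emph{Journal of Econometrics} 169, 179--187.

Pang, T., Chong, T.T.L., Zhang, D., and Liang, Y. (2018). Structural change in nonstationary AR(1) models. \emph{Econometric Theory} 34, 985--1017.

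Pang, T., Du, L., and Chong, T.T.L. (2021). Estimating multiple breaks in nonstationary autoregressive models. \emph{Journal of Econometrics} 221, 277--311.

Phillips, P.C.B. (1987). Time series regression with a unit root. \emph{Econometrica} 55, 277--301.

Phillips, P.C.B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root under weak dependence. In \emph{The Refinement of Econometric Estimation and Test Procedures}, Cambridge University Press.

Phillips, P.C.B. and Shi, S. (2018). Financial bubble implosion and reverse regression. \emph{Econometric Theory} 34, 705--753.

Phillips, P.C.B., Shi, S., and Yu, J. (2015). Testing for multiple bubbles: Limit theory of real-time detectors. \emph{International Economic Review} 56, 1079--1134.

Phillips, P.C.B., Wu, Y., and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: When did exuberance escalate asset values? \emph{International Economic Review} 52, 201--226.

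Sarkar, A. and Wells, M.T. (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

}

\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Appendix}\end{center}

Appendix A proves the theorems from five lemmas, which are stated and proved in Appendix B. The letters $C$ and $c$ denote positive constants that may change from line to line. We drop the index of the bubble where possible and write $\phi_a=1+\rho$ and $\phi_b=1-\delta$.

Extend $\sigma(\cdot)$ by constants and $\mu_t$ by zero, so that $\varepsilon_t$ is defined for all $t\in\mathbb Z$. Let $S_t$ and $W_t$ be the two-sided partial sums of $\varepsilon_t$ and $e_t$, with $S_0=W_0=0$. For $L>0$, define
\[
\Xi_t(L)\coloneqq1+\sup_{n\in\mathbb Z}\frac{|W_{t+n}-W_t|}{L^H+|n|L^{H-1}},\qquad
z_t\coloneqq\sum_{j\ge0}\phi_b^j\varepsilon_{t-j},\qquad
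v\coloneqq\omega^2\sigma(\tau_r)^2v_H\delta^{-2H}.
\]
For a break at $k$ from $\phi$ to $\phi'$, the path without shocks is $g_t\coloneqq\phi^{t-k}$ for $t\le k$ and $g_t\coloneqq(\phi')^{t-k}$ for $t\ge k$. We define the relative error $\eta_t$ by $y_t=y_kg_t(1+\eta_t)$.

Recall that $X_T=O_p(x_T)$ if $P(|X_T|>M_Tx_T)\to0$ for every sufficiently slowly diverging $M_T$. It is also enough to prove each assertion along a further subsequence of any given subsequence.

\section{Proofs of Theorems}

We repeatedly use the identities
\begin{align}
Q(t;\theta,\kappa)-Q(s;\theta,\kappa)&=y_t^2-y_s^2+(1-\theta)\sum_{u=s}^{t-1}y_u^2-\kappa(t-s),&&s\le t,\label{Qdiff}\\
y_t&=\phi_b^{t-s}(y_s-z_s)+z_t,&&k_c\le s\le t\le k_r.\label{decay}
\end{align}

\noindent
{\bf Proof of Theorem \ref{th:rate}}: We follow the four steps.

\emph{Step 1.} Call the $j$th block pure if $((j-1)h,jh]$ lies in one regime. For a pure block, let $s_0=(j-1)h$, $s_1=s_0+\lfloor h/2\rfloor$, $s_2=jh$, and $y^*=\max_{s_0\le t\le s_1}|y_t|$.

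In an explosive regime, Lemma \ref{l:level} gives $|y_{s_2}|/y^*=\phi_a^{s_2-s_1}(1+o_p(1))$, which exceeds $\zeta_T$ w.p.a.1.

In a unit root regime, Lemma \ref{l:sums}(iv) gives $|y_{s_2}|\le y^*+O_p(T^H)$ and $2y^*\ge|S_{s_1}-S_{s_0}|\asymp_pT^H$. Hence $|y_{s_2}|/y^*=O_p(1)$.

In a collapsing regime, \eqref{decay} and Lemma \ref{l:z}(i) give $|y_{s_2}|\le y^*+O_p(\delta^{-H})$. Let $\ell=\lfloor1/\delta\rfloor$. Since $h/\ell\to\infty$, there is a nonrandom interval $(t,t+\ell]\subset(s_0,s_1]$ on which the variation of $\sigma_u$ tends to zero. By Lemma \ref{l:sums}(ii) and (iii),
\[
3y^*\ge\Big|y_{t+\ell}-y_t+\delta\sum_{u=t}^{t+\ell-1}y_u\Big|=|S_{t+\ell}-S_t|\asymp_p\delta^{-H}.
\]
Again $|y_{s_2}|/y^*=O_p(1)$.

The number of blocks is bounded, so w.p.a.1 the flagged pure blocks are exactly the explosive ones. Every regime contains at least three pure blocks. Therefore, w.p.a.1, $\hat m=m$, $|\bar k_e-k_e|<h$, and $|\bar k_c-k_c|<h$. It follows that the ranges searched for $t^*$, $\hat k_e$, and $\bar k_r$ contain $k_c$, $k_e$, and $k_r$, respectively, and lie within the two adjacent regimes.

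\emph{Step 2.} Let $g_t$ refer to the break at $k_c$. By Lemma \ref{l:level}, \eqref{decay}, Lemma \ref{l:z}(i), and $T^H=o(Y_c)$,
\begin{equation}
\max_{k_e\le t\le k_r}|y_t/y_{k_c}-g_t|=o_p(1).
\label{tent}
\end{equation}
The sequence $g_t$ rises from $o(1)$ to $1$ and falls back to $o(1)$, in steps of size $o(1)$. Hence $g_{t^*}\CP1$ and $g_{t_{\pm l}}\CP2^{-l}$, with $t_{-l}<k_c<t_l$ w.p.a.1. Thus $\rho(k_c-t_{-l})$ and $\delta(t_l-k_c)$ both converge in probability to $l\log2$, and
\begin{equation}
\hat\rho/\rho\CP1,\qquad\hat\delta/\delta\CP1.
\label{speeds}
\end{equation}

Since $t_2\le k_c+2/\delta$ w.p.a.1, both $z_{t_1}$ and $z_{t_2}$ are $O_p(\delta^{-H})$. Then \eqref{decay} gives $y_{t_2}/y_{t_1}=\phi_b^{t_2-t_1}+O_p(\delta^{-H}/Y_c)$, so that $\log\hat\phi_b-\log\phi_b=O_p(\delta^{1-H}/Y_c)$. For $t=t_1+n\le k_r$, the mean value theorem yields, uniformly in $n\ge0$,
\[
|\hat z_t-z_t|=|(\phi_b^n-\hat\phi_b^n)y_{t_1}-\phi_b^nz_{t_1}|\le O_p(\delta^{-H})(1+\delta n)\exp(-\delta n/2).
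\]
As $\delta h\to\infty$,
\begin{equation}
\max_{k_c+h\le t\le k_r}|\hat z_t-z_t|=o_p(\delta^{-H}).
\label{zhat}
\end{equation}

\emph{Step 3.} For $k=k_c$, we have $g_t\ge1/3$ on $I=[t_{-1},t_1]$ w.p.a.1, so \eqref{tent} gives $\max_I|\eta_t|=o_p(1)$. Lemma \ref{l:local}(ii) and \eqref{speeds} yield $\hat k_c-k_c=O_p(R)$.

For $k=k_e$, take $I=[k-\lceil2/\rho\rceil,k_c]$. Here $\max_I|\eta_t|=o_p(1)$ by Lemmas \ref{l:level} and \ref{l:local}(i), so Lemma \ref{l:local}(ii) applies on $I$. For all $t$ to the left of $I$, \eqref{Qdiff} gives
\[
Q(t;\hat\phi_a,0)-Q(k;\hat\phi_a,0)\ge-y_k^2+\hat\rho\sum_{u=k-\lceil2/\rho\rceil}^{k-1}y_u^2=y_k^2(1+o_p(1)).
\]
Hence $\hat k_e\in I$ w.p.a.1, and $\hat k_e-k_e=O_p(R)$.

\emph{Step 4.} Let $k=k_r$, let $k'$ be the end of the following unit root regime, and write $Q(t)=Q(t;\hat\phi_b,2\hat\delta V)$ for a given $V\ge0$. Put
\[
Z_n=\max_{0\le j\le n}|z_{k-j}|,\qquad\ell=\lceil8/\delta\rceil,\qquad\bar S=\max_{0\le j\le\ell}|S_{k+j}-S_k|=O_p(\delta^{-H}).
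\]
We claim that if $\delta\le0.1$ and $|\hat\delta/\delta-1|\le0.1$, then for all $n\ge9/\delta$,
\begin{align}
Q(k-n)-Q(k)&\ge\hat\delta\sum_{j=1}^n(2V-z_{k-j}^2)-14Z_n^2,&&k-n\ge k_c,\label{left}\\
Q(k+n)-Q(k)&\ge\frac{\hat\delta}2\sum_{j=0}^{n-1}(y_{k+j}^2-4V)-5\bar S^2,&&k+n\le k'.\label{right}
\end{align}
These bounds hold however much of the bubble remains at $k$.

For \eqref{left}, let $D=y_{k-n}-z_{k-n}$. By \eqref{decay},
\[
y_{k-n}^2\ge D^2-2|D|Z_n,\qquad y_k^2\le2\exp(-18)D^2+2Z_n^2,
\]
\[
\hat\delta\sum_{j=1}^n(y_{k-j}^2-z_{k-j}^2)\le\frac{\hat\delta D^2}{\delta(2-\delta)}+\frac{2\hat\delta|D|Z_n}{\delta}\le0.58D^2+2.2|D|Z_n.
\]
Insert these bounds in \eqref{Qdiff} and use $0.4D^2-4.2|D|Z_n-2Z_n^2\ge-14Z_n^2$.

For \eqref{right}, note that $y_{k+j}^2\ge y_k^2/2-\bar S^2$ for $j\le\ell$ and that $4\le\hat\delta\ell\le10$. Hence $(\hat\delta/2)\sum_{j<n}y_{k+j}^2\ge y_k^2-5\bar S^2$, and \eqref{Qdiff} gives the claim.

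Consider the first pass, $V=\bar v$. By \eqref{zhat} and Lemma \ref{l:z}(iv), $\bar v\asymp_p\delta^{-2H}\log(T\delta)$. Take $N=\lceil(T\delta)^{1/4}/\delta\rceil$. By Lemma \ref{l:z}(i) and (ii), w.p.a.1 the right-hand side of \eqref{left} is positive for all $n\ge N$. Since $\bar v=o_p(N^{2H})$, Lemma \ref{l:ball} gives the same for \eqref{right}. Therefore $\bar k_r-k=o_p(n_T)$, where $n_T=(T/\delta)^{1/2}$.

For the second pass, note that $\hat n/n_T\CP1$, $\delta n_T\to\infty$, and $n_T=o(T)$. The window defining $\hat v$ has endpoints $k-2n_T(1+o_p(1))$ and $k-n_T(1+o_p(1))$. Lemma \ref{l:z}(iii) is uniform in $n$, so together with \eqref{zhat} it gives
\begin{equation}
\hat v/v\CP1.
\label{vhat}
\end{equation}
W.p.a.1, the range searched for $\hat k_r$ contains $k$ and lies within $2n_T$ of it. Set $V=\hat v$ and take any integers $N\le n_T$ with $\delta N\to\infty$. By Lemma \ref{l:z}(ii) and (iii), the right-hand side of \eqref{left} equals $\delta nv(1+o_p(1))$ uniformly in $N\le n\le2n_T$. Since $v=o(N^{2H})$, Lemma \ref{l:ball} shows that the right-hand side of \eqref{right} is positive on the same range w.p.a.1. Hence $\hat k_r-k=O_p(1/\delta)$.

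If $\delta^HY_r$ is bounded, then $R\asymp1/\delta$ and we are done. Otherwise we may assume \eqref{high}. Then $2\hat\delta\hat v=o_p(\delta Y_r^2)$, and Lemma \ref{l:local} applies on $I=[k-M/\delta,k+M/\delta]$ for every fixed $M$. This improves the bound to $O_p(R)$. $\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}}: The events $\{|\check k-k|<MR\}$ and $\{|\check k-k-L|<MR\}$ are disjoint. By the Bretagnolle--Huber inequality (Tsybakov, 2009, Lemma 2.6), the sum of the two probabilities in the theorem is at least $\exp(-\mathcal K)/2$, where $\mathcal K=E_0\log(dP_0/dP_1)$. We show that $\mathcal K$ is bounded.

Let the root change from $\phi$ to $\phi'$ at $k$, and let $\Sigma$ be the covariance matrix of $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_T)^\top$. Under $P_0$, the residual vector of the second model is $\varepsilon+d$, where $d_t=(\phi'-\phi)y_{t-1}1\{k<t\le k+L\}$. Both maps from data to residuals have unit Jacobian, so
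\[
\mathcal K=\tfrac12E_0[d^\top\Sigma^{-1}d]+E_0[d^\top\Sigma^{-1}\varepsilon].
\]
We have $d=\Lambda\varepsilon$ for a nonrandom strictly lower triangular matrix $\Lambda$. Hence the last term equals $\operatorname{tr}\Lambda=0$.

Let $\tilde d(\nu)=\sum_td_t\exp(\mathrm it\nu)$. The spectral density of $\varepsilon_t$ is at least $c|\nu|^{1-2H}$ on $[-\pi,\pi]$. By Parseval's identity,
\[
d^\top\Sigma^{-1}d=\sup_x\,(2x^\top d-x^\top\Sigma x)\le C\int_{-\pi}^\pi|\tilde d(\nu)|^2|\nu|^{2H-1}d\nu.
\]
Since $L\le CR\le C/\lambda$, we have $L^H\le CY$. Lemma \ref{l:level} and \eqref{eta} then give $\|y_t\|_2\le CY$ for $k\le t\le k+L$.

On $|\nu|\le1/L$ we use $\|\tilde d(\nu)\|_2\le C\lambda YL$. The expected contribution to the integral is at most $C\lambda^2Y^2L^{2-2H}$.

On $|\nu|>1/L$ with $H\le1/2$, the expected contribution is at most $2\pi L^{1-2H}\sum_tE_0[d_t^2]$, which has the same bound.

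On $|\nu|>1/L$ with $H>1/2$, the shocks are positively correlated, so $\|\sum_{k<t<k+L}\varepsilon_t\exp(\mathrm it\nu)\|_2\le L^H$. Summation by parts and $\Delta y_t=(\phi'-1)y_{t-1}+\varepsilon_t$ give
\[
|1-\exp(\mathrm i\nu)|\,\|\tilde d(\nu)\|_2\le C\lambda(Y+L\lambda Y+L^H)\le C\lambda Y.
\]
The expected contribution is at most $C\lambda^2Y^2\int_{1/L}^\infty\nu^{2H-3}d\nu$, which again has the same bound.

Therefore $\mathcal K\le C\lambda^2Y^2L^{2-2H}=C(L/R)^{2-2H}=O(1)$. $\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{th:dist}}: We use the argmin theorem (Kim and Pollard, 1990, Theorem 2.7). If criteria converge weakly, uniformly on compact sets, to a continuous process that diverges at infinity and has a unique minimizer, then any tight sequence of minimizers converges weakly to that minimizer. The convergence is joint with that of the criteria. Tightness follows from Theorem \ref{th:rate}.

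(i) By Lemma \ref{l:level}, we may assume that $y_k/Y=\Phi_T(f)+o_p(1)\Rightarrow Z$, where $Z$ is a nondegenerate normal variable. Let $W^*(s)=R^{-H}(W_{k+\lfloor Rs\rfloor}-W_k)$, which converges weakly to $\omega B$. We first show that the two limits are independent.

Let a superscript $(l)$ indicate that $\{e_t\}$ is replaced by $\{e_{t+l\lfloor R\rfloor}\}$. By \eqref{Phi} and Assumption \ref{a:shock}, $\|\Phi_T^{(l)}(f)-\Phi_T(f)\|_q\le C(lR/T)^H\to0$. Let $F_1$ and $F_2$ be bounded Lipschitz functions, with $F_2$ depending on a compact part of the path. By stationarity, for each fixed $K$,
\[
E[F_1(\Phi_T(f))F_2(W^*)]=E\Big[F_1(\Phi_T(f))\,\frac1K\sum_{l=1}^KF_2(W^{*(l)})\Big]+o(1).
\]
As $T\to\infty$, the average converges in law to $K^{-1}\sum_{l\le K}F_2(\omega\{B(l+\cdot)-B(l)\})$. The increments of $B$ are ergodic, so this tends to $E[F_2(\omega B)]$ in $L^1$ as $K\to\infty$. Independence follows.

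Let $t=k+\lfloor Rs\rfloor$. By \eqref{eta}, \eqref{expand}, Lemma \ref{l:sums}(iii), $\lambda R\to0$, and $\lambda YR^{1-H}=1$, we have, uniformly for $s$ in compact sets,
\[
\sgn(\phi'-\phi)\frac{Q(t)-Q(k)}{2|y_k|R^H}=\frac{|y_k|}{Y}\frac{|s|}2+\sgn\{(\phi'-\phi)y_k\}\,\sigma(\tau)W^*(s)+o_p(1).
\]
Given $Z$, the limit has the law of $|Z||s|/2+\omega\sigma(\tau)B(s)$. This process diverges at infinity. Its minimizer is unique because it is a continuous Gaussian process with nondegenerate increments (Kim and Pollard, 1990, Lemma 2.6). By self-similarity, the minimizer has the law of $\{\omega\sigma(\tau)/|Z|\}^{1/(1-H)}\argmin_s\{B(s)+|s|/2\}$. This proves (i).

(ii) Take $s=k_c$ in \eqref{decay}. For fixed $M$ and $k-M/\delta\le t\le k$, the first term is $O_p(A_iY_{e,i})=o_p(\delta^{-H})$. By \eqref{zvol}, \eqref{zlimit}, and Lemma \ref{l:sums}, we obtain $\delta^Hy_{k+\lfloor s/\delta\rfloor}\Rightarrow\omega\sigma(\tau)X(s)$. Then \eqref{Qdiff}, \eqref{speeds}, and \eqref{vhat} give
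\[
\frac{\delta^{2H}}{\omega^2\sigma(\tau)^2}\{Q(k+\lfloor s/\delta\rfloor)-Q(k)\}\Rightarrow J(s).
\]
By the ergodic theorem, $\liminf_{s\to-\infty}J(s)/|s|\ge v_H$. On the positive half-line, apply the ergodic theorem to the variance of the path of $X$ within successive intervals of length $K$. This gives $\liminf_{s\to\infty}s^{-1}\int_0^sX^2du\ge cK^{2H}$ for every $K$. Hence $J(s)\to\infty$ as $|s|\to\infty$.

For uniqueness, fix disjoint compact intervals $I_1<I_2$ with rational endpoints, and let $\mathcal D(B)=\min_{I_2}J-\min_{I_1}J$. It suffices to show that $P(\mathcal D(B)=0)=0$. Choose a smooth $\chi\not\equiv0$ whose support is compact, lies strictly between the intervals, and is contained in $(0,\infty)$ or in $(-\infty,0)$. Define $f$ by $f(0)=0$, with $f'=\chi'\sigma(\tau)/\sigma(\tau+)$ in the first case and $f'=\chi'+\chi$ in the second. Replacing $B$ by $B+xf$ replaces $X$ by $X+x\chi$, so
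\[
\mathcal D(B+xf)=\mathcal D(B)+2x\int\chi X\,du+x^2\int\chi^2du.
\]
This vanishes for at most two values of $x$. By Fubini's theorem, $P(\mathcal D(B+xf)=0)=0$ for some $x$. The Fourier transform of $f'$ is square integrable against $|\nu|^{2H-1}$, so $f$ lies in the Cameron--Martin space of $B$. The laws of $B+xf$ and $B$ are therefore equivalent, which completes the proof. $\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{th:ls}}: Let $k_0=\lceil\underline\tau T\rceil$. Call a quantity negligible if it is $O_p(T^{-K})$ for every $K$. Since $b<a<1$, both $1/Y_c$ and $Y_c\phi_b^{k_0-p-k_c}$ are negligible. By \eqref{decay}, $y_t-z_t$ is negligible uniformly in $k_0-p\le t\le k_r$. Consequently $\max_{t\ge k_0-p}|y_t|=O_p(T^H)$.

We first show that the observations after the peak determine $\beta$. Consider the matrix with entries $y_{k_c+i-j}$, $1\le i,j\le p+1$. From each row $i\ge2$, subtract $\phi_b$ times the original row $i-1$. The entries of that row become
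\[
(\rho+\delta)y_{k_c+i-j-1}1\{j\ge i\}+\varepsilon_{k_c+i-j}.
\]
Divide the first row by $y_{k_c}$ and the others by $(\rho+\delta)y_{k_c}$. By Lemma \ref{l:level}, the result converges in probability to the upper triangular matrix of ones. The regressors $(y_{t-1},\Delta y_{t-1},\ldots,\Delta y_{t-p})$ are a fixed invertible transformation of $(y_{t-1},\ldots,y_{t-p-1})$. Their Gram matrix $G$ over $k_c<t\le k_0$ therefore satisfies $\|G^{-1}\|=O_p(\{(\rho+\delta)Y_c\}^{-2})$, which is negligible.

Split the sum of squares at $k_0$ and minimize over $\psi$. This gives $SSR_p(k)=\min_\beta\{F_0(\beta)+F_1(k,\beta)\}$, where
\[
F_0(\beta)=\min F_0+(\beta-\check\beta)^\top G(\beta-\check\beta)
\]
does not depend on $k$. At $\beta^*=(\phi_b,0,\ldots,0)^\top$ we have $F_0(\beta^*)=O_p(T)$, so $\check\beta-\beta^*$ is negligible. Uniformly in $k$, $F_1(k,\check\beta)=O_p(T^3)$, and $F_1(k,\cdot)^{1/2}$ has Lipschitz constant $O_p(T^{3/2})$. The minimizer $\beta(k)$ satisfies $F_0(\beta(k))-\min F_0\le F_1(k,\check\beta)$, so $\beta(k)-\beta^*$ is uniformly negligible. Finally, $SSR_p(k)-\min F_0$ lies between $F_1(k,\beta(k))$ and $F_1(k,\check\beta)$. Thus, uniformly in $k$, it equals $F_1(k,\beta^*)+o_p(1)$, where
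\[
F_1(k,\beta^*)=\sum_{t=k_0+1}^k(y_t-\phi_by_{t-1})^2+\sum_{t=k+1}^T(\Delta y_t)^2-\frac{(\sum_{t>k}y_{t-1}\Delta y_t)^2}{\sum_{t>k}y_{t-1}^2}.
\]

By Lemma \ref{l:z}(iv), $\sum_{t>k_0}(\Delta y_t-e_t)^2=o_p(T)$. The ergodic theorem then gives $\sum_{k_0<t\le k}(\Delta y_t)^2=\gamma(k-k_0)+o_p(T)$ uniformly in $k\le T$. Since $H\ge1/2$,
\[
2\sum_{t>k}y_{t-1}\Delta y_t=y_T^2-y_k^2-\sum_{t>k}(\Delta y_t)^2=O_p(T^{2H}).
\]
By Lemma \ref{l:sums}, the sum of $y_{t-1}^2$ over any fixed fraction of the last regime is $\asymp_pT^{1+2H}$. The last term of $F_1(k,\beta^*)$ is therefore $O_p(T^{2H-1})=o_p(T\delta^{2-2H})$, uniformly in $k_0\le k\le\bar\tau T$.

Let $\gamma_H=\gamma$ if $H=1/2$ and $\gamma_H=0$ if $H>1/2$. By \eqref{identity} and $y_{k_0}=O_p(\delta^{-H})$, uniformly in $k$,
\[
F(k)\coloneqq\frac{SSR_p(k)-SSR_p(k_0)}{T\delta^{2-2H}}=\frac{\delta^{2H}y_k^2}{T\delta}+\frac{\delta^{2H}}T\sum_{t=k_0+1}^ky_{t-1}^2-\gamma_H\frac{k-k_0}T+o_p(1).
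\]
Put $\alpha=\omega^2v_H-\gamma_H$ and fix a small $x>0$. By Lemma \ref{l:z}(iv), uniformly in $k\le k_r+xT$,
\[
F(k)\ge\alpha\,\frac{\min(k,k_r)-k_0}T-\gamma x+o_p(1).
\]
For $k>k_r+xT$, the second term of $F(k)$ is at least of order $(T\delta)^{2H}$, so $F(k)$ diverges uniformly. Moreover, $F(k_0)=0$ and $F(k_r)\CP\alpha(\tau_r-\underline\tau)$. Since $x$ is arbitrary, $\check k_p/T\CP\underline\tau$ if $\alpha>0$, and $\check k_p/T\CP\tau_r$ if $\alpha<0$. As $v_{1/2}=1/2$, these are cases (ii) and (i). $\blacksquare$

\section{Lemmas}

Assumptions \ref{a:dates}--\ref{a:vol} hold throughout. We use the maximal ergodic inequality: for any nonnegative strictly stationary sequence $\{U_i\}$ and $x>0$,
\begin{equation}
P\Big(\sup_{n\ge1}\frac1n\sum_{i=1}^nU_i>x\Big)\le\frac{E[U_1]}x.
\label{ergodic}
\end{equation}
For an interval $I$ of integers, let $w(I)\coloneqq\sum_{u,u+1\in I}|\sigma_{u+1}-\sigma_u|+T^{1-H}\max_t|\mu_t|$. For a left-continuous $f$ with bounded variation and compact support, let
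\begin{equation}
\Phi_T(f)\coloneqq T^{-H}\sum_tf(t/T)e_t=-\int T^{-H}W_{\lfloor Ts\rfloor}\,df(s).
\label{Phi}
\end{equation}

\begin{lemma}\label{l:sums}
(i) $\Xi_t(L)$ is strictly stationary in $t$, and $\|\Xi_t(L)\|_q\le C$ for all $L>0$. If $L\ge1$ and $|n|\le2L$, then $\Xi_{t+n}(L)\le6\Xi_t(L)$.\\
(ii) For nonrandom $k$ and $L\to\infty$, $L^{-H}(W_{k+\lfloor Ls\rfloor}-W_k)\Rightarrow\omega B(s)$, uniformly on compact subsets of $\mathbb R$.\\
(iii) Let $0<L\le T$, let $I$ be the set of indices summed in $S_{t+n}-S_t$, and let $u\in I$. Then
\begin{align*}
|S_{t+n}-S_t-\sigma_u(W_{t+n}-W_t)|&\le2w(I)\,\Xi_t(L)(L^H+|n|L^{H-1}),\\
|S_{t+n}-S_t|&\le C\,\Xi_t(L)(L^H+|n|L^{H-1}).
\end{align*}
(iv) If $\int f^2>0$, then $\Phi_T(f)$ has a nondegenerate normal limit. If $k/T\to\tau$ and $k'/T\to\tau'>\tau$, then $T^{-H}(S_{k'}-S_k)=\Phi_T(\sigma1_{(\tau,\tau']})+o_p(1)$.
\end{lemma}

\noindent
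{\bf Proof of Lemma \ref{l:sums}}: Every $W_j$ with $0\le j\le n$ is a sum over at most one dyadic block of each length $2^l\le n$. The same holds for negative $j$. Since $H>1/q$,
\begin{equation}
\Big\|\max_{|j|\le n}|W_j|\Big\|_q\le C\sum_{2^l\le n}(n/2^l)^{1/q}2^{lH}\le Cn^H.
\label{maximal}
\end{equation}
For $L\ge1$, group the values of $|n|/L$ dyadically. This gives $\|\Xi_t(L)\|_q\le1+C\sum_{l\ge0}2^{l(H-1)}$. For $L<1$ we have $\Xi_t(L)\le2\Xi_t(1)$. The last claim in (i) follows from the triangle inequality.

For (ii), divide a compact interval into pieces of length $x$. By \eqref{maximal}, the probability that the rescaled process oscillates by more than a given amount on some piece is $O(x^{qH-1})$ as $L\to\infty$. This proves tightness. Stationarity and Assumption \ref{a:shock} identify the limit.

Part (iii) follows from summation by parts and $|n|\max_t|\mu_t|\le w(I)|n|L^{H-1}$.

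By (ii) and \eqref{Phi}, $\Phi_T(f)\Rightarrow-\omega\int B\,df$. By the spectral representation of $B$, the variance of the limit is a positive multiple of $\int|\tilde f(\nu)|^2|\nu|^{1-2H}d\nu$, where $\tilde f$ is the Fourier transform of $f$. It is therefore positive. The last claim follows from (iii), because the two sums differ by the drift and by $o(T)$ terms at the ends. $\blacksquare$

\begin{lemma}\label{l:z}
Let $k$ be nonrandom and let $\delta N\to\infty$.\\
(i) $\max_{0\le t\le T}|z_t|=O_p(T^H)$ and $\sup_{n\ge1}n^{-1}\sum_{j=1}^nz_{k-j}^2=O_p(\delta^{-2H})$. For fixed $M$, $\|\max_{|t-k|\le M/\delta}|z_t|\|_q=O(\delta^{-H})$.\\
(ii) $\sup_{n\ge N}(\delta n)^{-1}\max_{0\le j\le n}z_{k-j}^2=o_p(\delta^{-2H})$.\\
(iii) If $N\le N'=o(T)$, then $n^{-1}\sum_{j=1}^nz_{k_r-j}^2=v(1+o_p(1))$ uniformly in $N\le n\le N'$.\\
(iv) $\delta^{2H}\sum_{s<t\le s'}z_t^2/\sigma_t^2=\omega^2v_H(s'-s)+o_p(T)$ uniformly in $0\le s<s'\le T$.
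\end{lemma}

\noindent
{\bf Proof of Lemma \ref{l:z}}: Write $\Xi_t=\Xi_t(1/\delta)$. We have $z_t=\delta\sum_{j\ge1}\phi_b^{j-1}(S_t-S_{t-j})$. Lemma \ref{l:sums}(iii) with $L=1/\delta$ gives $|z_t|\le C\delta^{-H}\Xi_t$, and with $L=T$ it gives $|z_t|\le CT^H\Xi_t(T)$. Part (i) follows from Lemma \ref{l:sums}(i) and \eqref{ergodic}.

For (ii), divide the past of $k$ into blocks of length $\lceil1/\delta\rceil$. The maximum of $\delta^{2H}z_t^2$ over a block is bounded in $L^{q/2}$. For $n\ge N$ and large $T$, the interval $[k-n,k]$ meets only blocks of index $i\le2\delta n$. Hence the probability that the supremum in (ii) exceeds $x\delta^{-2H}$ is at most $C\sum_{i\ge1}\{x\max(i,\delta N)\}^{-q/2}$. This tends to zero because $q>2$.

Let $z_t^0$ be defined like $z_t$ with $e_t$ in place of $\varepsilon_t$. By Lemma \ref{l:sums}(iii),
\begin{equation}
|z_t-\sigma_tz_t^0|\le\bar w_t\delta^{-H}\Xi_t,\qquad\bar w_t\coloneqq2\delta\sum_{j\ge1}\phi_b^{j-1}(1+j\delta)\,w((t-j,t]).
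\label{zvol}
\end{equation}
The numbers $\bar w_t$ are bounded, and $\sum_{t=1}^T\bar w_t=O(1/\delta)+o(T)=o(T)$. By Assumption \ref{a:vol}, $\bar w_t+|\sigma_t-\sigma(\tau_r)|\to0$ uniformly in $k_r-N'\le t\le k_r$ whenever $N'=o(T)$.

In the sum $z_t^0=\delta\sum_j\phi_b^{j-1}(W_t-W_{t-j})$, the terms with $j>K/\delta$ contribute at most $C(1+K)\exp(-K)\delta^{-H}\Xi_t$. Applying Lemma \ref{l:sums}(ii) to the other terms and letting $K\to\infty$, we obtain
\begin{equation}
\delta^H\left(z^0_{k+\lfloor s/\delta\rfloor},\;W_{k+\lfloor s/\delta\rfloor}-W_k\right)\Rightarrow\omega\,(X_0(s),B(s)).
\label{zlimit}
\end{equation}

Now divide the past of $k$ into blocks of length $\ell=\lceil K/\delta\rceil$. Let $U_i$ be the absolute difference between $\omega^2v_H$ and the average of $\delta^{2H}(z_t^0)^2$ over the $i$th block. The sequence $\{U_i\}$ is stationary and bounded in $L^{q/2}$. By \eqref{zlimit} and the ergodicity of $X_0$, $\lim_{K\to\infty}\lim_{T\to\infty}E[U_1]=0$. A sum of $n$ nonnegative terms lies between the sums over $\lfloor n/\ell\rfloor$ and $\lceil n/\ell\rceil$ full blocks. Since $N/\ell\to\infty$, \eqref{ergodic} gives
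\[
\sup_{n\ge N}\Big|\frac{\delta^{2H}}n\sum_{j=1}^n(z_{k-j}^0)^2-\omega^2v_H\Big|\CP0.
\]
Part (iii) follows from this, \eqref{zvol}, and \eqref{ergodic} applied to $\Xi_t^2$. For (iv), \eqref{zvol} gives $E\sum_{t=1}^T(z_t/\sigma_t-z_t^0)^2=o(T\delta^{-2H})$. This proves the claim for $s=0$ and $s'=\lfloor xT\rfloor$ with fixed $x$, and monotonicity makes it uniform. $\blacksquare$

\begin{lemma}\label{l:level}
If a date $k$ satisfies \eqref{high}, then every subsequence has a further subsequence along which $y_k/Y=\Phi_T(f)+o_p(1)$ for a fixed $f$ with $\int f^2>0$. In particular, $|y_k|\asymp_pY$. Moreover, $y_t=\phi_a^{t-k_e}y_{k_e}(1+o_p(1))$ uniformly in $k_e\le t\le k_c$. If $y_0=0$, then $\|y_k\|_2\le CY$ at every date.
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{l:level}}: In an explosive regime, $y_{k_e+n}=\phi_a^n(y_{k_e}+\xi_n)$, where $\xi_n=\sum_{j=1}^n\phi_a^{-j}\varepsilon_{k_e+j}$. Summation by parts and Lemma \ref{l:sums}(iii) give $\sup_n|\xi_n|\le C\rho^{-H}\Xi_{k_e}(1/\rho)$. This is $o(T^H)$ in $L^q$. By \eqref{decay},
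\begin{equation}
y_{k_r}=A_i(y_{k_e}+\xi_{k_c-k_e})+z_{k_r}-\phi_b^{k_r-k_c}z_{k_c},
\label{ykr}
\end{equation}
and the last two terms are $O(\delta^{-H})=o(T^H)$ in $L^q$. By induction,
\[
y_{k_{e,i}}=\sum_{l=1}^iA_l\cdots A_{i-1}\left\{S_{k_{e,l}}-S_{k_{r,l-1}}+o_p(T^H)\right\},\qquad Y_{e,i}=T^H\max_{1\le l\le i}A_l\cdots A_{i-1},
\]
where an empty product equals one. The remainders are $o(T^H)$ in $L^q$ when $y_0=0$.

Along a subsequence, the weights $T^HA_l\cdots A_{i-1}/Y_{e,i}$ converge to limits in $[0,1]$, one of which equals $1$. The unit root regimes are disjoint, so Lemma \ref{l:sums}(iv) gives the claimed form of $y_{k_{e,i}}/Y_{e,i}$. The statements about the explosive regime and about $k_c$ follow from the bound on $\xi_n$, and those about $k_r$ follow from \eqref{ykr}. The $L^2$ bounds follow from the same expansions by the triangle inequality. $\blacksquare$

\begin{lemma}\label{l:ball}
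Let $k=k_r$, and let $k'$ be the end of the following unit root regime. For integers $N\to\infty$ with $N=o(T)$,
\[
\max_{N\le n\le k'-k}\frac{nN^{2H}}{\sum_{j=0}^{n-1}y_{k+j}^2}=O_p(1).
\]
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{l:ball}}: Let the $i$th block consist of $N$ consecutive dates starting at $s_i=k+(i-1)N$. Let $N^HD_i$ be the empirical standard deviation of $W_t$ on this block. By Lemma \ref{l:sums}(ii), $D_1$ converges weakly to a positive random variable. Fix $x>0$, and call a block good if $D_i\ge c_0$ and $\Xi_{s_i}(N)\le1/c_0$. We can choose $c_0>0$ so that, for large $T$, each block is good with probability at least $1-x/4$. By \eqref{ergodic}, with probability at least $1-x$, at least three quarters of the first $j$ blocks are good for every $j$.

Call a block regular if $w_i\coloneqq w((s_i,s_i+N])\le\underline\sigma c_0^2/8$. The number of irregular blocks stays bounded because $\sigma(\cdot)$ has bounded variation. The index of the first irregular block diverges because $N=o(T)$. Hence, for large $T$, at least three quarters of the first $j$ blocks are regular for every $j$.

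By Lemma \ref{l:sums}(iii), on a good and regular block inside the unit root regime, the root mean square of $y_t$ is at least
\[
N^H\{\underline\sigma D_i-4w_i\Xi_{s_i}(N)\}\ge\underline\sigma c_0N^H/2,
\]
whatever the value of $y_{s_i}$. With probability at least $1-x$, for every $n\ge N$ at least $n/(4N)$ of the first $\lfloor n/N\rfloor$ blocks are good and regular. This proves the lemma. $\blacksquare$

\begin{lemma}\label{l:local}
Consider a break from $\phi$ to $\phi'$ at a date $k$ that satisfies \eqref{high}.\\
(i) For fixed $M$, $\max_{|t-k|\le M/\lambda}|\eta_t|=o_p(1)$.\\
(ii) Let $I\ni k$ be a possibly random interval within the two adjacent regimes, with $\max_I|\eta_t|=o_p(1)$. Let $Q(t)=Q(t;\theta,\kappa)$, where $\theta=\phi\phi'+o_p(\lambda)$ and $\kappa=o_p(\lambda Y^2\min_Ig_t^2)$. Then, for every $M_T\to\infty$, w.p.a.1,
\[
\sgn(\phi'-\phi)\{Q(t)-Q(k)\}>0\quad\mbox{for all $t\in I$ with $|t-k|>M_TR$}.
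\]
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{l:local}}: At every break, $|\phi-1|\le\lambda$ and $|\phi'-1|\le\lambda$. We also have $y_t/g_t-y_{t-1}/g_{t-1}=\varepsilon_t/g_t$ and $y_k\eta_t=y_t/g_t-y_k$. The weights $1/g_t$ are monotone on each side of $k$. For $n=|t-k|\le M/\lambda$, summation by parts therefore gives
\begin{equation}
|y_k\eta_t-(S_t-S_k)|\le C\lambda n\max_{|j|\le n}|S_{k+j}-S_k|,
\label{eta}
\end{equation}
where $C$ depends on $M$. Hence $y_k\eta_t=O_p(\lambda^{-H})$ uniformly on this range. Part (i) follows from Lemma \ref{l:level} and \eqref{high}.

For (ii), let $G_t$ be the sum of $g_u^2$ over $\min(t,k)\le u<\max(t,k)$. Then $g_t^2-1=\{(\phi')^2-1\}G_t$ for $t>k$, and $g_t^2-1=(1-\phi^2)G_t$ for $t<k$. Substitute $y_u=y_kg_u(1+\eta_u)$ in \eqref{Qdiff} and use $1-\theta=O_p(\lambda)$. The leading term is $\phi'(\phi'-\phi)G_t$ for $t>k$ and $\phi(\phi'-\phi)G_t$ for $t<k$. Thus, uniformly on $I$,
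\begin{equation}
\frac{Q(t)-Q(k)}{y_k^2}=(\phi'-\phi)G_t(1+o_p(1))+g_t^2\eta_t(2+\eta_t).
\label{expand}
\end{equation}

The terms of $G_t$ within distance $\lceil1/\lambda\rceil$ of $t$ are at least $cg_t^2$, so $\lambda G_t\ge cg_t^2\min(\lambda n,1)$. It remains to show that $|\eta_t|/\min(\lambda n,1)=o_p(1)$ uniformly over $t\in I$ with $n>M_TR$. For $n\ge1/\lambda$ this holds by assumption. For $M_TR<n<1/\lambda$, apply \eqref{eta} and Lemma \ref{l:sums}(iii) with $L=M_TR$. Since $R^{H-1}=\lambda Y$,
\[
\frac{|\eta_t|}{\lambda n}\le\frac{C\,\Xi_k(M_TR)\,(M_TR)^{H-1}}{\lambda|y_k|}=C\,\Xi_k(M_TR)\,\frac Y{|y_k|}\,M_T^{H-1}=o_p(1).\qquad\blacksquare
\]

\end{document}
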